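# Resilient Graph Neural Networks Reduce to Message Passing on Worst-Case Covers

Claude

*Autonomous unpublished manuscript*

## Abstract

Contractive graph neural networks are designed so that editing a small fraction of the edges changes a small fraction of the predictions, whatever the size of the graph. We determine the worst-case cost of this property on the large-girth covers of a fixed graph. For every finite graph $G$, we construct a random cover of $G$ on which every predictor with a size-independent modulus of continuity has approximately the local statistics of a message passing network with random node features. Architecture and running time are unrestricted; randomized predictors are compared using a shared seed. For Lipschitz constant $L$ and error $\varepsilon$, at fixed degree and radius of the statistics, the depth is $O(1+L/\varepsilon)$ plus the number of color refinement rounds of $G$. Consequently, robust predictors, Lipschitz predictors and message passing have the same optimal worst-case value on these covers, for every local objective. For example, no robust predictor can guarantee to cut more than a $\frac12+\frac{\sqrt{d-1}}d$ fraction of the edges of every bipartite $d$-regular graph. The covers are very large and specially built, and we show that the conclusion fails on bipartite expanders.

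## 1 Introduction

Graph Neural Networks (GNNs) are sensitive to changes in the edges of their input. Eliasof, Murari, Sherry and Schönlieb [6] proposed a defense, CSGNN, which evolves the adjacency matrix together with the node features. The adjacency dynamics are designed to be contractive in the vectorized $\ell^1$ norm, which counts edge edits. They act on all $n^2$ entries, so information is no longer confined to the edges of the graph.

This leads to a question about all defenses of this kind. On graphs of bounded degree, ordinary message passing already has a Lipschitz constant independent of $n$, because an edit affects only nearby nodes. Global methods, such as spectral algorithms, solve problems that message passing cannot. Can a sufficiently rich contractive system keep the guarantees of a global method and the robustness of a local one?

We show that it cannot, for guarantees on local objectives that hold on all large-girth covers of a given graph. This includes guarantees for all bipartite, or all $3$-colorable, regular graphs of a given degree, because these classes are closed under covers. We use only the robustness of the input-output map. The result therefore applies equally to learned rewiring, graph transformers and complete training procedures.

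**Main contributions.** (i) We construct random covers on which every robust predictor has approximately the local statistics of message passing, with an explicit bound on the depth (Theorem 4.1). (ii) We deduce that robustness and locality give exactly the same optimal worst-case value for each local objective on the large-girth covers of each graph (Corollary 5.1). (iii) We derive limits for cuts, bisections and independent sets in regular graphs, and show that a special choice of covers is necessary (Corollary 5.2 and Proposition 5.3).

**Outline of the paper.** Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 states the main theorem and describes the construction. Section 5 gives its consequences, and Section 6 discusses its scope. The remaining proofs are in the supplementary material.

## 2 Related Work

**Expressivity of Lipschitz networks and GNNs.** The approximation theory of Lipschitz networks asks whether constrained layers can approximate all Lipschitz maps [2, 17]. We bound what any robust map can guarantee, however it is parameterized. Message passing is limited by color refinement [16, 24], and random node features allow it to run randomized local algorithms [21]. Covers have been used against local algorithms since Angluin [1]. Their use requires a new argument here, because our predictors can read the whole graph and its node identifiers.

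**Sensitivity of graph algorithms.** Varma and Yoshida [22] measure the effect of deleting an edge by the earth mover's distance between output distributions. Kumabe and Yoshida [13] also consider shared randomness. Locality implies low sensitivity, and Fleming and Yoshida [8] and Fleming, Hopkins and Yoshida [7] use this to turn sensitivity lower bounds into locality lower bounds. Our theorem goes in the opposite direction.

For maximum cut, [8] proves that approximation ratios sufficiently close to $1$ require sensitivity $n^{\Omega(1)}$. Corollary 5.2 reaches every ratio above the trivial $1/2$, even on bipartite inputs, but shows only that the sensitivity is unbounded.

**Stable and local algorithms on random inputs.** Local algorithms are limited on random regular graphs [10, 20]. For particular random optimization problems, low-degree or Lipschitz algorithms obey the same asymptotic thresholds as message passing [11, 23]. Our comparison holds for every local objective at every fixed degree, on inputs that contain a prescribed solution. On suitable random inputs, global structure can be recovered robustly [5], which is consistent with Proposition 5.3.

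**Tools.** Appendix C is related to the reduction of low-degree polynomials to tree-shaped ones in [15]. Its correlated identifiers resemble the ID graphs of [4]. Appendix D adapts the weak regularity argument of Frieze and Kannan [9]. We balance the numbers of half-edges as in Leighton's construction of common covers [14].

## 3 Preliminaries

**Notations.** Graphs are finite and simple, have at least one edge, and carry node features from a finite set. We write $[n]=\{1,\dots,n\}$, and $\mathrm{TV}$ denotes total variation distance. Throughout, $G$ has maximum degree $d$. A ball $B_r(v)$ then has at most $\beta_r=1+d+\dots+d^r$ nodes.

A *cover* of $G$ is a graph $\Gamma$ with a feature-preserving map $V(\Gamma)\to V(G)$ that has fibers of equal size and maps neighborhoods bijectively to neighborhoods. Every graph has covers of arbitrarily large girth. The *universal cover* $T$ consists of one tree, possibly infinite, for each component of $G$.

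Color refinement starts from the features and repeatedly recolors each node by its color and the multiset of its neighbors' colors. Let $t_G$ be the number of rounds after which the partition of $G$ is stable. We call the final colors *types*. For regular graphs without features, $t_G=0$.

**Measuring graph attacks.** For graphs $\Gamma,\Gamma'$ with the same nodes, features and degrees, the perturbation rate is
$$\operatorname{dist}(\Gamma,\Gamma')=\frac{|E\setminus E'|}{|E|}=\frac{\|\operatorname{vec}(\mathbf A-\mathbf A')\|_1}{4|E|}.$$
A *predictor* assigns a labeling $\mathcal N(\Gamma;\zeta)\in[q]^n$ to a graph on $[n]$. The seed $\zeta$ is random, with a law that depends only on $n$. A *modulus* is a concave nondecreasing function $\omega:[0,1]\to[0,\infty)$ with $\omega(\delta)\to0$ as $\delta\to0$.

**Definition 3.1 (Robust predictor).** A predictor is *$\omega$-robust* on a class of graphs if
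$$\mathbb E_\zeta\,\frac1n\big|\{v:\mathcal N(\Gamma;\zeta)_v\ne\mathcal N(\Gamma';\zeta)_v\}\big|\le\omega(\operatorname{dist}(\Gamma,\Gamma'))\tag{1}$$
for all $n$ and all such pairs in the class. It is *robust* if this holds for some modulus, and *$L$-Lipschitz* if it holds with $\omega(\delta)=L\delta$. It is *robust in distribution* if (1) holds for some coupling of the two outputs, which may depend on the pair.

The predictor may include training on its input, so the definition also covers poisoning attacks. The following proposition, proved in Appendix A, connects it to [6].

**Proposition 3.2 (Contractive adjacency dynamics give robust predictors).** *Consider the feature layers of CSGNN with fixed depth and weights, on graphs of degree at most $d$. Couple them to arbitrary adjacency layers that are Lipschitz in the vectorized $\ell^1$ norm and produce symmetric matrices with bounded absolute row sums, with both bounds independent of $n$. Sampling labels from the softmax output gives a Lipschitz predictor.*

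**Message passing and local statistics.** A *message passing network* $\mathcal M$ of depth $r$ starts at each node from its feature and an independent uniform number in $[0,1]$. It performs $r$ updates, each a measurable function of the node's state and the multiset of its neighbors' states, and then outputs a label. On a tree, these networks compute exactly the measurable isomorphism-invariant functions of $B_r(v)$ with its given and random features.

For a labeling $x$ of $\Gamma$, let $\operatorname{stat}_R(\Gamma,x)$ be the law of the isomorphism class of the rooted ball $B_R(v)$, with features and labels, at a uniform node $v$. Let $\operatorname{stat}_R(\mathcal M)$ be the corresponding law when $\mathcal M$ runs on $T$, rooted at a lift of a uniform node of $G$. This is also the expected statistic of $\mathcal M$ on every cover of girth greater than $2(R+r)+1$.

## 4 Method

### 4.1 Robust Predictors on Random Covers

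**Theorem 4.1 (Robustness forces message passing).** *Fix a graph $G$, integers $q,R,D,g\ge1$, and $\varepsilon>0$. There is a random cover $\Gamma$ of $G$, always of girth at least $g$, with the following property. For every modulus $\omega$ and every predictor $\mathcal N$ with $q$ labels that is $\omega$-robust on the covers of $G$,*
$$\mathbb E_{\Gamma,\zeta}\ \inf_{\mathcal M}\ \mathrm{TV}\Big(\operatorname{stat}_R\big(\Gamma,\mathcal N(\Gamma;\zeta)\big),\ \operatorname{stat}_R(\mathcal M)\Big)\le7\beta_R\,\omega(1/D)+\varepsilon .\tag{2}$$
*The infimum is over message passing networks of depth $t_G+D+1$.*

The law of $\Gamma$ does not depend on the predictor. For an $L$-Lipschitz predictor, $D\ge7\beta_RL/\varepsilon$ gives error at most $2\varepsilon$. Thus the Lipschitz constant bounds the receptive field needed to reproduce its statistics.

### 4.2 A Cover with a Hidden Projection

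Every realization of $\Gamma$ must cover $G$, and so inherit its solutions. These solutions must nevertheless be unavailable to a robust predictor. We give each node many candidate positions in $G$, and let all the edges together determine which candidate defines the covering map.

First replace $G$ by a cover of girth greater than $\max\{g,2R+1\}$. This preserves the types, their proportions, $t_G$ and $\operatorname{stat}_R(\mathcal M)$.

Let $V_a$ be the set of nodes of type $a$. Each has the same number $d_{ab}$ of neighbors of type $b$. Let $E_{ab}$ be the set of directed edges from $V_a$ to $V_b$, so that
$$|E_{ab}|=|V_a|\,d_{ab}=|E_{ba}|.$$
The *ports* of type $a$ form the set $P_a=\{(b,j):j\in[d_{ab}]\}$. A *frame* of type $a$ is a node $v\in V_a$ together with a bijection from $P_a$ to the directed edges leaving $v$ that sends each port $(b,j)$ into $E_{ab}$. Let $\Phi_a$ be the set of frames. Under a uniform frame, the image of $(b,j)$ is uniform on $E_{ab}$.

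**Nodes.** Take large integers $m$ and $K$. The nodes of type $a$ in $\Gamma$ are the triples
$$z=(\iota,y,c)\in Z_a:=[m]^{P_a}\times\Phi_a^{\,[K]^m}\times[N_a].$$
Thus $z$ has an *index* $\iota_p$ for each port $p$, and a frame $y_\kappa$ for each string $\kappa\in[K]^m$. It carries the feature of type $a$. Choose the integers $N_a$ so that $|Z_a|=N|V_a|$ for a common integer $N$, and put $Z=\bigsqcup_aZ_a$.

**Edges.** A pair $(z,p)$ with $z\in Z_a$ and $p=(b,j)$ is a *half-edge* of class $(a,b)$ and index $\iota_p$. Given a *key* $k\in[K]$, the *signature* of a half-edge $(z,p)$ of index $i$ is
$$\big(y_\kappa(p)\big)_{\kappa:\ \kappa_i=k}.$$
This is a tuple of $K^{m-1}$ elements of $E_{ab}$. Each such tuple is the signature of exactly
$$\frac{N|E_{ab}|}{m\,|E_{ab}|^{K^{m-1}}}$$
half-edges of index $i$. Reversing all the directed edges gives a different signature, which occurs equally often.

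For each $i\in[m]$, independently choose a uniform key $k_i$. Then match the half-edges of index $i$ with each signature to those with the reversed signature, uniformly at random. Let $\xi_i$ consist of this key and matching, and let $\mu_i$ be its law. The independent variables $\xi=(\xi_1,\dots,\xi_m)$ define $\Gamma=\Gamma(\xi)$.

**Lemma 4.2 (Every realization is a cover).** *The graph $\Gamma(\xi)$ always covers $G$. Changing $j$ of the variables changes at most a $j/m$ fraction of its edges, and preserves features and degrees.*

*Proof.* Put $\kappa=(k_1,\dots,k_m)$ and send $z$ to the node of the frame $y_\kappa$. The coordinate $\kappa$ occurs in the signature for every index. Hence $y_\kappa(p)$ and $y'_\kappa(p')$ are opposite orientations of one edge whenever $(z,p)$ is matched to $(z',p')$. Frames are bijections, so the map is bijective on the edges at each node. Each fiber has $N$ elements. In particular, $\Gamma$ is simple and its girth is at least that of $G$. Finally, each index belongs to exactly a $1/m$ fraction of the half-edges. ∎

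### 4.3 From Robustness to Locality

The proof of Theorem 4.1 has two steps.

First, robustness makes a typical output close to a function of degree at most $D$ in the variables $\xi_i$. Such a function cannot follow a path of more than $D$ edges, because the index of each edge is determined by the preceding one. We show that the output is close to a rule that reads the $D$-ball, its identifiers in $Z$, and an independent background (Appendix C).

Second, adjacent identifiers are strongly dependent, since they share a signature. However, a function of one identifier does not know which of the $K$ signatures is shared. Its correlation with any function of the other is at most $1/K$ (Appendix B). A regularity argument then replaces the identifiers by independent random features, at the cost of one additional layer (Appendix D). Appendix E combines the two steps.

## 5 Consequences for Adversarial Defense

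### 5.1 Worst-Case Performance

A *local objective* assigns a score in $[0,1]$ to each labeled $R$-ball, and scores a labeled graph by the average over its nodes. Examples are the homophily or cut size of a regular graph, and the fraction of nodes that satisfy a local constraint. Define
$$\operatorname{val}(\mathcal N)=\lim_{g\to\infty}\ \inf_{\substack{\Gamma\text{ covers }G\\ \operatorname{girth}(\Gamma)\ge g}}\mathbb E_\zeta\operatorname{score}\big(\Gamma,\mathcal N(\Gamma;\zeta)\big).$$

**Corollary 5.1 (Robustness and locality have the same value).** *For every graph $G$ and local objective, with robustness taken on the covers of $G$,*
$$\sup_{\mathcal N\text{ robust}}\operatorname{val}(\mathcal N)=\sup_{\mathcal N\text{ Lipschitz}}\operatorname{val}(\mathcal N)=\sup_{\mathcal M\text{ message passing}}\operatorname{val}(\mathcal M).$$

For $d$-regular graphs without features, the right-hand side depends only on $d$ and the objective. A promise that the input covers a particular $G$ is therefore of no use to a robust predictor in the worst case.

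### 5.2 Cuts, Communities and Independent Sets

**Corollary 5.2 (Explicit limits).** *Let $d\ge3$ and $\varepsilon>0$, and let $\mathcal N$ be a predictor with two labels on $d$-regular graphs.*

1. *If $\mathcal N$ is robust in distribution, then on some bipartite $d$-regular graph it cuts, in expectation, at most a $\frac12+\frac{\sqrt{d-1}}d+\varepsilon$ fraction of the edges.*
2. *Suppose also that $\mathcal N$ outputs two classes of equal size whenever $n$ is even. Then on some $d$-regular graph consisting of two equal halves with no edges between them, the expected fraction of edges inside its classes is at most $\frac12+\frac{\sqrt{d-1}}d+\varepsilon$.*
3. *If $\mathcal N$ is robust and always outputs an independent set, then on some bipartite $d$-regular graph this set has expected density at most $(1+o_d(1))\frac{\log d}d$.*

The optimal values on these inputs are $1$, $1$ and $\frac12$. Parts 1 and 2 apply to every algorithm whose sensitivity in the sense of [8] is bounded on graphs of degree at most $d$. Indeed, sensitivity $L$ gives robustness in distribution with $\omega(\delta)=dL\delta$, by deleting and then inserting edges one at a time.

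### 5.3 The Choice of Covers Is Necessary

Call a graph a *$\lambda$-expander* if at least $\lambda|S|$ edges leave every set $S$ of at most half its nodes.

**Proposition 5.3 (Robust predictors can be nonlocal).** *For every $d$ and $\lambda>0$, there is a predictor that is $\sqrt{d\delta/\lambda}$-robust on all $d$-regular graphs and outputs the exact bipartition of every bipartite $d$-regular $\lambda$-expander.*

For $d\ge3$, message passing of fixed depth cannot do this at large girth, by inequality (7) below. Theorem 4.1 therefore cannot hold for all covers of large girth. The results of this section are proved in Appendix F.

## 6 Summary and Discussion

On the large-girth covers of a fixed graph, a size-independent robustness guarantee limits a predictor to the worst-case performance of message passing on local objectives. Contractive adjacency dynamics can still help on particular input distributions, or attain a given value with a better robustness constant.

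The theorem compares local statistics, and does not assert agreement node by node. Its covers are far larger than practical benchmarks, so it gives no useful bound at a prescribed size. The simulating network may depend on $G$, and its depth includes $t_G$. We leave open whether a single network of bounded depth suffices for all irregular graphs of bounded degree and large girth. We also leave open whether the full theorem holds for robustness in distribution.

# Supplementary Material

## A Robustness of the Coupled Architecture

*Proof of Proposition 3.2.* For symmetric $\mathbf A$, a feature layer of [6] adds $\sum_j\phi(\mathbf A_{ij},\mathbf F_i,\mathbf F_j)$ to row $i$, where
$$\phi(a,f,f')=-h_l\,a\,\big[\sigma(a(f-f')\mathbf W_l)-\sigma(a(f'-f)\mathbf W_l)\big]\mathbf W_l^\top\tilde{\mathbf K}_l$$
and $\sigma$ is the LeakyReLU. On bounded sets, $\|\phi(a,f,f')\|\le C|a|$ and
$$\|\phi(a,f,f')-\phi(b,g,g')\|\le C|a-b|+C|a|\big(\|f-g\|+\|f'-g'\|\big).$$
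The first inequality and the row sum bound keep the features bounded independently of $n$. Summing the second over $i,j$ shows that the layer is Lipschitz in $(\mathbf F,\mathbf A)$ for the vectorized $\ell^1$ norm, with a constant independent of $n$. The same then holds for the output probability vectors $p_v$.

Sample each label by comparing a uniform seed with the partial sums of $p_v$. For a shared seed, the labels obtained from $p_v$ and $p'_v$ differ with probability at most $q\|p_v-p_v'\|_1$. Since $\|\operatorname{vec}(\mathbf A-\mathbf A')\|_1\le2dn\operatorname{dist}(\Gamma,\Gamma')$, the claim follows. ∎

## B The Tree Process

A *port numbering* at a node $u\in T$ of type $a$ is a bijection $\pi_u$ from the edges at $u$ to $P_a$ that respects the types of the neighbors. The following process imitates an exploration of $\Gamma$, using a fresh variable for every edge.

At a starting node of type $a$, choose a uniform identifier in $Z_a$ and an independent uniform port numbering. To cross an edge $e=uw$ from $u$:

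1. Let $i_e$ be the index of the half-edge $(z_u,\pi_u(e))$, and draw a fresh $\chi_e\sim\mu_{i_e}$.
2. Let $(z_w,p')$ be the partner of this half-edge under $\chi_e$.
3. Choose $\pi_w$ uniformly subject to $\pi_w(e)=p'$.

**Lemma B.1.**

1. *The law of the process does not depend on the starting node.*
2. *Given the history before $e=uw$ is crossed, $\pi_w$ and the indices of the other edges at $w$ are independent and uniform. Consequently, all port numberings and all edge indices are independent and uniform.*
3. *Given all port numberings, $(\chi_e,z_w)$ is generated from $z_u$ by a Markov kernel that depends only on the types and ports at the two ends of $e$.*
4. *Given all port numberings and indices, $(z_u)$ is a Markov chain on the tree, and each $z_u$ is uniform among the identifiers with the prescribed type and indices. Under this conditioning, for adjacent $u,w$ and functions $f,f'$ with values in $[0,1]$,*
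$$|\operatorname{Cov}(f(z_u),f'(z_w))|\le1/K.$$

*Proof.* Suppose $(z_u,\pi_u)$ is uniform and $u,w$ have types $a,b$. Given $i_e$ and $\chi_e$, the outgoing half-edge is uniform among those of class $(a,b)$ and index $i_e$. The matching maps these bijectively to the half-edges of class $(b,a)$ and index $i_e$. Thus $(z_w,\pi_w)$ is uniform, and the joint law is the same when $e$ is crossed in the other direction. This proves part 1.

Now fix the history, and write $z_u=(\iota,y,c)$, $p=\pi_u(e)$ and $i=i_e$. The key $k$ is uniform. Given $k$, the partner $((\iota',y',c'),p')$ is uniform among the half-edges of class $(b,a)$ that satisfy
$$\iota'_{p'}=i,\qquad y'_\kappa(p')\text{ is the reverse of }y_\kappa(p)\text{ whenever }\kappa_i=k.$$
Every admissible $p'$ has the same number of solutions, and the other indices are unconstrained. This proves part 2.

Later port numberings and later fresh indices are therefore independent of the history, and conditioning on them does not alter earlier transitions. This gives part 3 and the Markov property in part 4. If $(y,c)$ is uniform, then so is the signature, and hence so is $(y',c')$, even given $k$.

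For the covariance, center $f$ and $f'$. Let $\mathsf E_k$ denote conditional expectation given the frames with $\kappa_i=k$. Given $k$, the two identifiers are conditionally independent given the signature, which is a function of those frames. Hence
$$|\operatorname{Cov}(f,f')|\le\frac1K\sum_{k=1}^K\|\mathsf E_kf\|_2\,\|\mathsf E_kf'\|_2.$$
The $K$ families of frames are disjoint and independent. On centered functions, the $\mathsf E_k$ are thus projections with mutually orthogonal ranges, so $\sum_k\|\mathsf E_kf\|_2^2\le\|f\|_2^2\le1$, and likewise for $f'$. Cauchy–Schwarz completes the proof. ∎

## C Reduction to a Ball

**Low degree.** We use the Efron–Stein decomposition $f=\sum_{I\subseteq[m]}f^I$ of a function of independent variables [18, Chapter 8]. Here $f^I$ depends only on the variables in $I$, and has mean zero in each of them. If $\xi'$ resamples each coordinate independently with probability $\delta$, then
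$$\mathbb E\|f(\xi)-f(\xi')\|^2=2\sum_I\big(1-(1-\delta)^{|I|}\big)\,\mathbb E\|f^I\|^2 .$$

For a fixed seed $\zeta$, let $f_z(\xi)\in\mathbb R^q$ be the one-hot vector of $\mathcal N(\Gamma(\xi);\zeta)_z$. Split it as $f_z^{\le D}+f_z^{>D}$ according to $|I|$. Let $\tau_a$ be the mean of $\|f_z^{>D}(\xi)\|^2$ over $\xi$, $\zeta$ and $z\in Z_a$.

Take $\delta=1/D$. By Lemma 4.2, (1) and the concavity of $\omega$, the mean of $\|f_z(\xi)-f_z(\xi')\|^2$ over $\xi,\xi',\zeta$ and $z\in Z$ is at most $2\omega(1/D)$. Therefore
$$\sum_a\frac{|V_a|}{|V(G)|}\,\tau_a\le\frac{\omega(1/D)}{1-1/e}\le1.6\,\omega(1/D).\tag{3}$$

**Planting.** Let $W$ be a disjoint union of copies of $J$ balls of radius $R+D$ in $T$, with roots $o_1,\dots,o_J$. Run independent tree processes on them. Let $\mathcal E$ be the event that the edges of $W$ have distinct indices. By Lemma B.1,
$$\Pr(\mathcal E^c)\le|E(W)|^2/m.$$

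Let $\eta\sim\bigotimes_i\mu_i$ be an independent *background*. For an edge set $S\subseteq E(W)$ with distinct indices, let $\eta[S]$ be obtained by overwriting $\eta_{i_e}$ with $\chi_e$ for each $e\in S$.

We will use the following observation.

**(∗)** Choose the starting identifiers and explore edges outward. Overwrite the corresponding coordinates of $\eta$, stopping before any index is repeated. The resulting vector has law $\bigotimes_i\mu_i$ and is independent of the starting identifiers and of $\zeta$.

Indeed, each step selects an unused coordinate from the history and gives it a fresh value with the correct law. This is the same as revealing the coordinates of a product vector adaptively.

For $v$ within distance $R$ of a root, let $E_v$ be the edge set of $B_D(v)$ and define
$$\tilde x_v=\mathcal N\big(\Gamma(\eta[E_v]);\zeta\big)_{z_v}.\tag{4}$$
If an index is repeated in $E_v$, set $\tilde x_v=1$. Given $(\eta,\zeta)$, this label depends only on the process in $B_D(v)$.

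**Lemma C.1.** *If $v$ has type $a$, then*
$$\Pr\Big(\mathcal E,\ \tilde x_v\ne\mathcal N\big(\Gamma(\eta[E(W)]);\zeta\big)_{z_v}\Big)\le\frac{2\tau_a}{0.49}+\frac{10^4\,4^{|E(W)|}(2D)^D}m .$$

*Proof.* Start the exploration of the tree containing $v$ at $v$. Condition on $z_v$ and $\zeta$, and write $g=f_{z_v}^{\le D}$, so that $\mathbb E\|g\|^2\le1$. On $\mathcal E$, put
$$\Delta_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}g(\eta[S']).$$
Möbius inversion gives
$$g(\eta[E(W)])-g(\eta[E_v])=\sum_{S\subseteq E(W),\ S\not\subseteq E_v}\Delta_S.\tag{5}$$
Since $g$ has degree at most $D$, we have $\Delta_S=0$ when $|S|>D$.

Fix $S\not\subseteq E_v$ with $|S|\le D$. It is not a connected edge set containing $v$. Hence some $e\in S$ either has a parent edge outside $S$, or is incident to the root of another tree. The index $i_e$ is determined when that parent edge is crossed, or when that root is initialized. By Lemma B.1, it is uniform given the history before that step.

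That step is different from all the steps that draw $\chi_{e'}$ for $e'\in S$. Multiplying conditional probabilities therefore gives, for any prescribed indices $j_{e'}$ and values $s_{e'}$,
$$\Pr\big(i_{e'}=j_{e'},\ \chi_{e'}=s_{e'}\text{ for all }e'\in S\big)\le\frac1m\prod_{e'\in S}\mu_{j_{e'}}(s_{e'}).\tag{6}$$

Consider a fixed set $I'$ of $|S|$ indices, with independent replacement values. The corresponding alternating sum annihilates $g^I$ unless $I\supseteq I'$. In that case it produces $2^{|S|}$ terms with the same norm as $g^I$, and all the resulting terms are mutually orthogonal. Its second moment is thus $2^{|S|}\sum_{I\supseteq I'}\mathbb E\|g^I\|^2$.

Each $I$ with $|I|\le D$ contains at most $D^{|S|}$ ordered tuples of $|S|$ indices. Since $\eta$ is independent of the tree process, (6) yields
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Delta_S\|^2\big]\le(2D)^D/m.$$
By Markov's inequality, the probability that $\mathcal E$ holds and (5) has norm at least $0.01$ is bounded by the second term in the lemma.

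Now remove the conditioning. For each of $S=E_v$ and $S=E(W)$, observation (∗) gives
$$\Pr\big(\mathcal E,\ \|f_{z_v}^{>D}(\eta[S])\|\ge0.7\big)\le\tau_a/0.49.$$
Distinct one-hot vectors are at distance $\sqrt2>0.7+0.7+0.01$. A disagreement on $\mathcal E$ therefore implies one of these three events. ∎

## D Replacing the Identifiers by Independent Features

Fix port numberings on $T$ and an orientation of its edges. The *shape* of a finite subtree records its types, and the ports and orientations of its edges, up to isomorphism.

Shapes have no nontrivial automorphisms. Indeed, an automorphism of a finite tree fixes a node or reverses an edge. In the first case the ports force it to be the identity, and the orientation excludes the second case.

For a subtree $S$, write $X_S=((z_u)_{u\in S},(\chi_e)_{e\in E(S)})$. By Lemma B.1, its law given the port numberings depends only on its shape. In this appendix, $|S|$ is the number of nodes of $S$.

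A *rule of order $s$* specifies a function $h(X_S)$ for every shape with $|S|\le s$. A *local sampler* specifies instead a value $\tilde h_S$, by a function that depends only on the shape. Its arguments are the port numberings at the nodes of $S$, and independent uniform seeds attached to the subtrees of $S$ and to the edges touching $S$.

**Lemma D.1.** *For all $s,Q,w\ge1$ and $\varepsilon>0$, there is $K_0=K_0(G,s,Q,w,\varepsilon)$ such that the following holds for $K\ge K_0$ and all $m$. For every rule $h$ of order $s$ with at most $Q$ values per shape, there is a local sampler such that*
$$\mathrm{TV}\Big(\big(h(X_S)\big)_{S\subseteq U,\,|S|\le s},\ \big(\tilde h_S\big)_{S\subseteq U,\,|S|\le s}\Big)\le\varepsilon$$
*for all port numberings, all orientations and every subtree $U$ with at most $w$ nodes.*

*Proof.* We use induction on $s$.

*Order one.* The sampler draws an index for each edge. Each node independently draws a uniform identifier with these indices, and applies $h$.

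To compare this with the tree process, condition on the indices. Take functions $f_u$ with values in $[0,1]$, and remove the leaves of $U$ one at a time. The Markov property and the covariance bound in Lemma B.1 give
$$\Big|\mathbb E\prod_{u\in U}f_u(z_u)-\prod_{u\in U}\mathbb Ef_u(z_u)\Big|\le\frac wK.$$
The total variation distance is thus at most $Q^ww/K$.

*Regularization.* Let $s\ge2$ and $\theta>0$. For a shape $S$ with $s$ nodes, a *cylinder* is a product
$$\prod_{\ell\text{ leaf of }S}g_\ell(X_{S-\ell})$$
of functions with values in $\{0,1\}$. We claim that there are at most $\theta^{-2}$ cylinders whose factors generate a $\sigma$-algebra $\mathcal B_S$ such that
$$\Big|\mathbb E\big[\big(\mathbf 1_{h(X_S)=j}-\Pr(h(X_S)=j\mid\mathcal B_S)\big)\,C\big]\Big|\le\theta$$
for every value $j$ and every cylinder $C$.

To see this, start with the trivial $\sigma$-algebra and repeatedly add the factors of a violating cylinder. By Cauchy–Schwarz and Pythagoras, each addition increases
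$$\sum_j\mathbb E\big[\Pr(h(X_S)=j\mid\mathcal B_S)^2\big]$$
by more than $\theta^2$. This sum never exceeds $1$, which proves the claim. The inequality extends to factors with values in $[0,1]$, by thresholding each at an independent uniform level.

Define a rule $h'$ of order $s-1$. On each shape it records $h$, together with all the selected factors $g_\ell$ for which $S-\ell$ has that shape. This is unambiguous because shapes have no nontrivial automorphisms. The number of values of $h'$ is bounded in terms of $G,s,Q,\theta$, independently of $m$ and $K$.

*Replacement.* For every subtree $S$ with $s$ nodes, replace $h(X_S)$ by an independent sample from $\Pr(h(X_S)=\cdot\mid\mathcal B_S)$. This conditional law is a function of the values $h'(X_{S-\ell})$.

The probability of any joint outcome on $U$ is the expectation of a product, with one factor for each subtree. We replace the indicator factors of the subtrees with $s$ nodes by their conditional expectations, one at a time. When $S$ is treated, every other factor is a $[0,1]$-valued function of some $X_{S'}$ with $S'\not\supseteq S$.

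Generate the process outward from $S$, using an independent seed for each transition, and fix these seeds. If $S'$ meets $S$, then $X_{S'}$ becomes a function of $X_{S\cap S'}$. Otherwise it becomes a function of the identifier of the node of $S$ nearest to $S'$. In either case it depends only on a proper subtree of $S$, and every proper subtree misses a leaf of $S$.

The product of the other factors is therefore a cylinder with factors in $[0,1]$, and the replacement changes the expectation by at most $\theta$. There are at most $2^w$ subtrees and $Q^{2^w}$ outcomes. Choose $\theta$ so that $2^wQ^{2^w}\theta\le\varepsilon/2$.

Finally, apply the induction hypothesis to $h'$ with error $\varepsilon/2$. Use its sampled values, and the seed of $S$, to draw the replacement for each $h(X_S)$. On combinations of values that have probability zero, the conditional law can be chosen arbitrarily. This is the required sampler. ∎

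## E Proof of Theorem 4.1

Let $n_R$ be the number of possible labeled $R$-balls. In Appendix C, take the $J$ roots to be lifts of independent uniform nodes of $G$. Their identifiers are then independent and uniform in $Z$.

Explore $W$ from its roots, and let $\xi$ be the vector given by (∗). It has the product law and is independent of the root identifiers. On $\mathcal E$ we have $\xi=\eta[E(W)]$. On this event, $u\mapsto z_u$ maps each $B_R(o_j)$ isomorphically onto $B_R(z_{o_j})$ in $\Gamma(\xi)$, because the girth exceeds $2R+1$.

Let $\widehat P$ be the empirical law of the $J$ balls $B_R(z_{o_j})$, labeled by $\mathcal N(\Gamma(\xi);\zeta)$. Given $(\xi,\zeta)$, these are independent samples from $\operatorname{stat}_R(\Gamma,\mathcal N(\Gamma;\zeta))$.

Let $\widetilde P$ be the empirical law of the balls $B_R(o_j)$, labeled by (4). Given $(\eta,\zeta)$, these are independent samples from a law $P_{\eta,\zeta}$.

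Each empirical law is within $\sqrt{n_R/J}$ of its sampling law in expected total variation. To compare the two empirical laws, sum Lemma C.1 over the nodes of one ball. Each node of $G$ lies in at most $\beta_R$ balls of radius $R$, so (3) gives
$$\mathbb E\,\mathrm{TV}(\widehat P,\widetilde P)\le\beta_R\frac{2\cdot1.6}{0.49}\,\omega(1/D)+\frac Cm\le7\beta_R\,\omega(1/D)+\frac Cm.$$
Here $C$ includes the contribution of $\mathcal E^c$ and depends only on $d,R,D,J$. Choose $J$ and then $m$ so that $2\sqrt{n_R/J}+C/m\le\varepsilon/2$. It remains to approximate each $P_{\eta,\zeta}$ within $\varepsilon/2$ by message passing.

Fix $(\eta,\zeta)$ and orient the edges of $T$ independently at random. Since types determine degrees, the shape of a subtree $S$ determines the nodes $v$ for which $S=B_D(v)$. Let $h(X_S)$ list the labels $\tilde x_v$ of those nodes. This is a rule of order $\beta_D$ with at most $q^{\beta_D}$ values per shape.

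Choose $K$ by Lemma D.1, with $w=\beta_{R+D}$ and error $\varepsilon/2$. This choice does not depend on the rule. Label $v$ by its entry in $\tilde h_{B_D(v)}$. After averaging over port numberings and orientations, the law of the labeled $R$-ball is within $\varepsilon/2$ of $P_{\eta,\zeta}$.

This labeling is computed by message passing as follows.

- The first $t_G$ layers compute the types.
- Each random feature is split into independent uniform numbers. A node orders its neighbors of each type by their first numbers and applies its own random permutations. This gives independent uniform port numberings.
- The orientation and seed of an edge are formed from numbers that its endpoints reserve for the corresponding ports.
- Each shape has a designated node. The seed of a subtree is a number that this node reserves for that shape. The ports ensure that different subtrees use different numbers.

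The label of $v$ depends only on types and random features within distance $D+1$. The total depth is $t_G+D+1$, which proves (2). ∎

## F Proofs of the Consequences

*Proof of Corollary 5.1.* In a message passing network of depth $r$ with fixed random features, a label can change only within distance $r$ of an endpoint of an edited edge. There are at most $4|E\setminus E'|$ such endpoints, so the network is $2d\beta_r$-Lipschitz. Lipschitz predictors are robust.

Conversely, let $\mathcal N$ be $\omega$-robust. Scores are $1$-Lipschitz in total variation. For every $g$, $D$ and $\varepsilon$, Theorem 4.1 therefore gives a cover of girth at least $g$ on which the expected score of $\mathcal N$ is at most
$$\sup_{\mathcal M}\operatorname{val}(\mathcal M)+7\beta_R\,\omega(1/D)+\varepsilon.$$
Let $g,D\to\infty$ and $\varepsilon\to0$. ∎

*Proof of Corollary 5.2.* We use two results about factors of i.i.d. labels on the $d$-regular tree, which include the outputs of message passing networks.

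- For a real-valued factor with finite positive variance, the correlation between neighbors is at most $\rho=2\sqrt{d-1}/d$ in absolute value [3].
- A factor that is an independent set has density at most $(1+o_d(1))\log d/d$ [20].

For part 3, apply Corollary 5.1 to the complete bipartite graph $K_{d,d}$. Score a node $1$ if it is selected and none of its neighbors is, and $0$ otherwise. For a message passing network, the nodes of score $1$ form an independent set that is a factor of i.i.d., so the second result applies.

For parts 1 and 2, write the output as $x\in\{\pm1\}^n$. We first build a predictor with a shared seed and nearly the same pair correlations. Put $C(\Gamma)=\mathbb E\,xx^\top$. In trace norm,
$$\|xx^\top-x'x'^\top\|_{\mathrm{tr}}\le2\sqrt n\,\|x-x'\|_2.$$
For two inputs at distance $\delta$, robustness in distribution thus gives $\|C-C'\|_{\mathrm{tr}}\le4n\sqrt{\omega(\delta)}$. The Powers–Størmer inequality [19] states that positive semidefinite matrices satisfy
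$$\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_{\mathrm{tr}}.$$
Use a standard Gaussian vector $\gamma$ as the seed, and put $Y=C^{1/2}\gamma$. Each $Y_v$ is standard Gaussian, $\mathbb EY_uY_v=C_{uv}$, and $\mathbb E\|Y-Y'\|_2^2\le4n\sqrt{\omega(\delta)}$.

Fix $\theta\in(0,1)$ and a step function $\psi$, with finitely many jumps, such that $\mathbb E(\psi(Y_v)-Y_v)^2\le\theta^2$. If $\psi(Y_v)\ne\psi(Y'_v)$, then for any $t>0$ either $Y_v$ is within $t$ of a jump or $|Y_v-Y'_v|>t$. The expected fraction of changed labels is therefore at most
$$c_\psi t+4\sqrt{\omega(\delta)}/t^2,$$
where $c_\psi$ depends only on $\psi$. Taking $t=\omega(\delta)^{1/6}$ shows that $\psi(Y)$ is a robust predictor.

For a law of real-labeled $1$-balls, let $M_1$ and $M_2$ be the first two moments of the root label. Let $M_{11}$ be the mean product of the labels of the root and a uniform neighbor. By [3], message passing satisfies
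$$-\rho M_2\le M_{11}\le\rho M_2+M_1^2.\tag{7}$$
All terms are Lipschitz in total variation, with constants depending only on $\psi$. By Theorem 4.1, every $d$-regular $G$ has a random cover on which the statistics of $\psi(Y)$ satisfy (7) in expectation, up to an error $\theta$. For these statistics,
$$\mathbb EM_2=1+O(\theta),\qquad\mathbb EM_{11}=\mathbb E\,\frac1{|E|}\sum_{uv\in E}x_ux_v+O(\theta).$$

For part 1, take $G=K_{d,d}$, whose covers are bipartite. The lower bound in (7) shows that the expected fraction of cut edges is at most $(1+\rho)/2+O(\theta)$.

For part 2, take $G$ to be two disjoint copies of $K_{d+1}$. Balanced outputs give $C\mathbf 1=0$, so $\sum_vY_v=0$ and $\mathbb EM_1^2\le\theta^2$. The upper bound in (7) shows that the expected fraction of edges inside the classes is at most $(1+\rho)/2+O(\theta)$.

In both cases, take $\theta$ small and choose a realization of the cover that satisfies the bound. ∎

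*Proof of Proposition 5.3.* Let $\Gamma,\Gamma'$ be bipartite $d$-regular $\lambda$-expanders on $[n]$, with bipartitions $x,x'\in\{\pm1\}^n$. Choose the signs so that $S=\{v:x_v\ne x'_v\}$ has at most $n/2$ elements. No common edge leaves $S$, so $|S|\le|E\setminus E'|/\lambda$. Hence
$$\|xx^\top-x'x'^\top\|_F^2=8|S|(n-|S|)\le\frac{2n}\lambda\|\mathbf A-\mathbf A'\|_F^2.$$

Kirszbraun's theorem [12] extends a Lipschitz map from a subset of a Euclidean space into another Euclidean space without increasing its constant. Apply it to extend $\mathbf A\mapsto xx^\top$ to a map $F$ on all matrices.

Let the seed consist of a uniform node $u$ and independent uniform thresholds $\vartheta_v\in(-1,1)$. Output $\operatorname{sign}(F(\mathbf A)_{uv}-\vartheta_v)$ at $v$. On a bipartite expander this is $x_ux_v$, an exact bipartition. For any two $d$-regular graphs at distance $\delta$, we have $\|\mathbf A-\mathbf A'\|_F^2=2dn\delta$. The expected fraction of changed labels is therefore at most
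$$\frac1{2n^2}\sum_{u,v}|F(\mathbf A)_{uv}-F(\mathbf A')_{uv}|\le\frac{\|F(\mathbf A)-F(\mathbf A')\|_F}{2n}\le\sqrt{\frac{d\delta}\lambda}.\qquad∎$$
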